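# A Sharp Sparsity Threshold for Global Optimality of Local Minimizers in High-dimensional Varying-coefficient Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated $L_1$ penalty selects variables in a varying-coefficient model through a non-convex spline criterion. Xue and Qu (2012) left open when a local minimizer of this criterion is global. We determine how sparse a non-global local minimizer can be. Let $n$ be the sample size, $d$ the number of covariates, $\tau$ the truncation level, and $m$ the smallest expected number of observations in the support of a B-spline. Set

$$k_n=\frac{m\log(n\tau^2/\log d)}{2\log d}.$$

We assume that $\log d/\log n\to\infty$, the true model is fixed, the design is well conditioned and sub-Gaussian with continuous redundant covariates, and the tuning parameters lie above the noise level. With probability tending to one, every local minimizer with at most $(1-\eta)k_n$ redundant covariates is then the global minimizer and equals the oracle estimator. This bound cannot be improved. For independent redundant covariates with a common regular symmetric density, a non-global strict local minimizer exists with $\max\{2,\lceil(1+\eta)k_n\rceil\}$ of them. For these designs we also find, at sparsity levels of order $k_n$, the exponents of the number of locally optimal models and of their largest error.

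**Keywords:** difference convex programming, local minimizer, oracle property, polynomial spline, second moment method, sparse Riesz condition, truncated $L_1$ penalty

## 1. Introduction

In genomic and clinical studies, the effect of a covariate often changes with age or time, and the candidate covariates can far outnumber the subjects. The varying-coefficient model (Hastie and Tibshirani, 1993) suits such data. Wei, Huang and Li (2011) studied its adaptive group LASSO estimator, and Klopp and Pensky (2015) obtained minimax estimation rates.

Xue and Qu (2012) combined polynomial splines with the truncated $L_1$ penalty (TLP) of Shen, Pan and Zhu (2012). They gave conditions for the oracle estimator to be a local minimizer, and further conditions for it to be the global one. Kolokolov and Yu (2026) give recent results of the same two kinds for penalized spline regressions. Such results do not describe the other local minimizers, at which an algorithm may stop. Xue and Qu close their paper by asking whether local minimizers can share the global optimality property.

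The main general answer is that sufficiently sparse local solutions are well behaved when the design has bounded sparse eigenvalues. This is the sparse Riesz condition; see Zhang (2010), Kim and Kwon (2012), and Zhang and Zhang (2012). Loh and Wainwright (2015, 2017) treat stationary points in an $L_1$ ball under restricted strong convexity, and Fan, Xue and Zou (2014) treat the solution reached from a good initial value. These results give sufficient conditions. In the other direction, Zhang, Wainwright and Jordan (2017) exhibit poor local minima for a specially constructed linear design. To our knowledge, the sparsity at which non-global minimizers first appear in a varying-coefficient model has not been determined, even in order.

We determine it, with its constant, when $d$ grows faster than every power of $n$. The conditions are summarized in the abstract and listed in Appendix A. With $N$ knot intervals, the threshold $k_n$ has order $n\log n/(N\log d)$. This differs from both values that existing theory suggests.

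First, the sparse Riesz condition holds in our example only up to order $n/(N\log d)$. Local minimizers therefore remain global for a further factor of order $\log n$, in a range where the smallest sparse eigenvalue tends to zero.

Second, an unstructured Gaussian design with groups of the same size satisfies that condition up to order $n/(N+\log d)$ (Huang and Zhang, 2010). Our non-global minimizers use a vanishing fraction of this number of covariates. The cause is the shared index variable: redundant covariates need only be nearly collinear on the support of one B-spline. A related loss for concentrated signals is known for block diagonal sensing matrices (Eftekhari et al., 2015).

Section 2 introduces the model, and Section 3 states the results. Section 4 draws consequences for implementation, Section 5 gives an example, and Section 6 discusses the limits of the analysis. Conditions and proofs are in the appendices.

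## 2. Varying-coefficient Model

We observe $n$ independent copies $(\mathbf X_i,U_i,Y_i)$ of $(\mathbf X,U,Y)$, where $U\in[0,1]$ and

$$Y=\sum_{j=1}^d\beta_j(U)X_j+\varepsilon. \tag{1}$$

The covariates in $A_0=\{1,\dots,d_0\}$ are relevant. Those in $R=\{d_0+1,\dots,d\}$ have $\beta_j=0$ and are called redundant.

Partition $[0,1]$ into knot intervals $I_1,\dots,I_N$, which we call cells. Let $B_1,\dots,B_{N+p}$ be the B-splines of degree $p\ge1$ with simple interior knots, normalized to sum to one. Define

$$m=n\min_\alpha P\{B_\alpha(U)>0\}.$$

Under our conditions $m\asymp n/N$. For uniform $U$ and equally spaced knots, $m=n/N$.

## 3. Local and Global Minimizers in High-dimensional Data

For a vector $s=(s_1,\dots,s_d)$ of splines, the criterion of Xue and Qu (2012) is

$$F(s)=\frac1{2n}\sum_{i=1}^n\Big\{Y_i-\sum_{j=1}^ds_j(U_i)X_{ij}\Big\}^2+\lambda\sum_{j=1}^d\min\big(\|s_j\|_n/\tau,\,1\big), \tag{2}$$

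where $\|s_j\|_n^2=n^{-1}\sum_is_j^2(U_i)X_{ij}^2$. The oracle estimator $\tilde s$ is the least squares spline fit on $A_0$. Write $S(s)=\{j\in R:s_j\ne0\}$ for the redundant covariates used by $s$, and put

$$k_n=\frac{m\log(n\tau^2/\log d)}{2\log d}. \tag{3}$$

The first result allows correlated covariates.

**Theorem 1** *Assume (A1)–(A6) in Appendix A, and fix $\eta\in(0,1)$. With probability tending to one, $\tilde s$ is the unique global minimizer of (2), and it is the only local minimizer with $\#S(s)\le(1-\eta)k_n$.*

The second shows that this bound is sharp, already when the redundant covariates are independent noise.

**Theorem 2** *Assume (A1)–(A7), and fix $\eta>0$. With probability tending to one, (2) has a strict local minimizer that is not global and satisfies*

$$\#S(s)=\max\{2,\lceil(1+\eta)k_n\rceil\}.$$

Thus, under (A1)–(A7), if $k_n\to\infty$, the sparsest non-global local minimizer uses $\{1+o_p(1)\}k_n$ redundant covariates. If $k_n$ tends to a non-integer $\kappa>1$, it uses exactly $\lceil\kappa\rceil$ with probability tending to one. Within these conditions, the threshold does not depend on $\lambda$, on the error law, or on the law of the redundant covariates.

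We next describe the criterion above the threshold. Let $Z_k$ be the number of sets of size $k$ that equal $S(s)$ for some local minimizer $s$. Let $\mathcal E_k$ be the supremum of the error $\sum_{j\in R}\|s_j\|_2^2$ over local minimizers with $\#S(s)\le k$, where $\|\cdot\|_2$ is the $L_2[0,1]$ norm.

**Theorem 3** *Assume (A1)–(A7). Let $k\ge2$ satisfy $(1+\eta)k_n\le k\le Ck_n$ for fixed $\eta,C>0$. Then*

$$\frac{\log Z_k}{\log d}=k-k_n+o_p(k_n),\qquad \log(N\mathcal E_k)=\frac{2k\log d}{m}+o_p(\log n).$$

## 4. Consequences for Implementation

### 4.1 The Difference Convex Algorithm

Each step of the difference convex algorithm of Xue and Qu solves a group LASSO problem, leaving unpenalized the components whose current norm exceeds $\tau$. By Theorem 1, a local minimizer found in this way is global if it has at most $(1-\eta)k_n$ nonzero components, whatever the initial value.

Each minimizer constructed for Theorem 2, however, has a neighborhood from which the algorithm reaches it in one step and then stops. The output can therefore depend on the initial value even when that value is sparse.

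### 4.2 Sparse Eigenvalues and Knots

Consider the sparse Riesz condition

$$n^{-1}\sum_i\Big\{\sum_js_j(U_i)X_{ij}\Big\}^2\asymp\sum_j\|s_j\|_2^2\quad\text{whenever }\#S(s)\le k.$$

By Lemma 4(b), it holds for $k\le cm/\log d$. Under (A7) it fails when $2\le k\le n$ and $k\log d/m\to\infty$. To see this, apply Lemma 8 with $H\to\infty$ slowly, and take $s_j=B_*$ for all $j$ in an aligned set. Hence Theorem 1 cannot be obtained by verifying this condition.

Formula (3) also shows the effect of knot placement. For uniform $U$ and equal spacing, the two boundary B-splines determine $m$. Making the two end cells $p+1$ times as long as the others multiplies the threshold by $p+1+o(1)$.

## 5. An Example

Let $U$ be uniform, with a smooth nonzero varying intercept and Gaussian errors. Let the redundant covariates be independent and uniform on $[-\sqrt3,\sqrt3]$. Use linear splines with $N\sim n^{1/5}$ equal cells, the order chosen by Xue and Qu. Take $\tau=1/\log n$, $\lambda=\tau^2$, and $\log d\sim n^b$ with $0<b<1$. Then

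$$k_n\sim\tfrac12(1-b)\,n^{4/5-b}\log n.$$

The global minimizer is the oracle estimator for every such $b$. For $b<4/5$, conditions (C1)–(C7) of Xue and Qu hold, yet some local minimizers with about $(1+\eta)k_n$ redundant covariates have $L_2$ error tending to infinity. For $b>4/5$, two redundant covariates suffice to form a non-global local minimizer.

## 6. Discussion

Under our conditions, global optimality of sparse local minimizers is governed by the number of observations under a single B-spline. The global minimizer itself tolerates much larger $d$, because a true coefficient function is visible on a positive fraction of the cells.

We do not treat polynomial $d$, discrete redundant covariates, or a truncation level at or below the noise level. When $k_n<1$, our results also leave open whether one redundant covariate suffices in place of two.

## Appendix A. Assumptions

The quantities $d,N,\lambda,\tau$ may depend on $n$. The constants below do not.

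**(A1)** The integer $d_0$ and the nonzero functions $\beta_1,\dots,\beta_{d_0}\in C^{p+1}[0,1]$ are fixed.

**(A2)** The error is independent of $(\mathbf X,U)$. Its law is fixed, symmetric and sub-Gaussian, with no atom at zero.

**(A3)** The density of $U$ is bounded above and away from zero. All covariates use the same knots, all cells have length of order $1/N$, and $cn^{1/(2p+3)}\le N\le n^{1/2}$.

**(A4)** Uniformly in $u$, the eigenvalues of $E(\mathbf X\mathbf X^T\mid U=u)$ are bounded above and away from zero. Given $U=u$, the sub-Gaussian norm of $v^T\mathbf X$ is bounded uniformly over $u$ and unit vectors $v$.

**(A5)** Given $U$ and the relevant covariates, $\sum_{j\in R}v_jX_j$ has a density bounded by a constant, for every unit vector $v$.

**(A6)** We have $\log d/\log n\to\infty$, $\tau\to0$ and $\lambda/\tau\to0$. For some $a>0$,

$$n\tau^2\ge n^a(N+\log d),\qquad n(\lambda/\tau)^2\ge(N+\log d)\log^2n.$$

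**(A7)** The redundant covariates are independent of one another and of $(U,X_1,\dots,X_{d_0})$. They have a fixed common symmetric density with variance one. This density has bounded variation and is bounded away from zero near the origin.

Conditions (A4) and (A5) hold for a centered Gaussian vector, independent of $U$, with a well-conditioned covariance matrix. Condition (A7) implies (A5) by the following result of Rudelson and Vershynin (2015, Theorem 1.2): a linear combination, with unit coefficient vector, of independent variables with densities bounded by $K$ has density bounded by $\sqrt2K$.

Condition (C9) of Xue and Qu requires a squared distance of order at most $n$ to dominate $dN\log(dN)$. It is therefore unavailable when $d\ge n$, and we prove global optimality directly.

## Appendix B. Outline of Proofs

Lemma 6 shows that a sparse local minimizer other than $\tilde s$ has a very large coefficient vector on some B-spline, although its fitted values are moderate on every cell. Its covariates are therefore nearly collinear on the support of that B-spline. Lemma 7 bounds the probability of this event, and a union bound gives Theorem 1. Lemma 6 uses the familiar count of active variables by an upper sparse eigenvalue (Bickel, Ritov and Tsybakov, 2009) and a discrete form of the hole-filling argument of Widman (1971).

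For the converse, Lemma 8 finds sets of covariates whose sum is very small, and has the sign of the error, throughout the support of one B-spline. Its second moment calculation is akin to that of Gamarnik and Zadik (2022) for regression with binary coefficients. Lemma 9 shows that the least squares fit on almost every such set is a strict local minimizer.

## Appendix C. Technical Lemmas

The positive constants $c,C$ may change from line to line, and $n$ is taken sufficiently large. Put

$$L=\log d,\quad M=N+L,\quad t=\sqrt n\,\lambda/\tau,\quad T=\sqrt n\,\tau,\quad \Gamma=T/\sqrt L.$$

Then $k_nL=m\log\Gamma$. By (A6),

$$t^2\ge M\log^2n,\qquad T^2\ge Mn^a,\qquad t+T=o(\sqrt n),\qquad n^{a/2}\le\Gamma\le n^{1/2}.$$

A spline vector $s$ defines components $f_j=s_j(U)X_j$ and a fit $f=\sum_jf_j$. We identify functions with their vectors of sample values, with Euclidean norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. The norm restricted to observations in $I_r$ is $|\cdot|_r$. Thus

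$$nF=\tfrac12|Y-f|^2+t\sum_j\min(|f_j|,T).$$

Call component $j$ *saturated* if $|f_j|>T$. For any set $A$, the convex function

$$\Phi_A(f)=\tfrac12|Y-f|^2+t\sum_{j\notin A}|f_j|+tT\,\#A$$

majorizes $nF$, with equality when $A$ is the saturated set. Hence a local minimizer of $F$ with saturated set $A$ minimizes $\Phi_A$.

Write $s_S=(s_j)_{j\in S}$ and $[s]_r^2=N\int_{I_r}\|s(u)\|^2du$. If $s=\sum_\alpha\gamma_\alpha B_\alpha$, local linear independence of B-splines (de Boor, 2001) and the bounded mesh ratio give

$$[s]_r^2\asymp\sum_{\alpha=r}^{r+p}\|\gamma_\alpha\|^2. \tag{4}$$

Let $\Pi_j$ project onto the span of the $j$th group of spline regressors. For $S\subset R$, let $P_S$ project onto the span of the groups in $A_0\cup S$. Let $\tilde f$ be the oracle fit and $e=Y-\tilde f$. Call cell $r$ *regular for* $S$ if

$$cm[s]_r^2\le|f|_r^2\le Cm[s]_r^2$$

for all $s$ supported on $A_0\cup S$, with suitable fixed $c,C$.

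Lemmas 4–7 assume (A1)–(A6). Lemmas 8 and 9 also assume (A7).

**Lemma 4** *The following hold on an event $\Omega$ with $P(\Omega)\to1$. In (b)–(d), $S$ ranges over all subsets of $R$ with $\#S\le cm$.*

*(a) Uniformly over intervals $I$ contained in a cell, the number of $U_i$ in $I$ is $nP(U\in I)+o(m)$.*

*(b) At most $CL\,\#S/m$ cells are irregular for $S$.*

*(c) For every cell and every $s$ supported on $A_0\cup S$, $|f|_r^2\le C(m+L\,\#S)[s]_r^2$.*

*(d) For every $w\in\mathbb R^n$, $\sum_{j\in S}|\Pi_jw|^2\le C(1+L\,\#S/m)|w|^2$.*

*(e) For every $S\subset R$, $|P_Se|^2\le CM\,\#S$. Also $\max_j|\Pi_j\varepsilon|^2\le CM$, $\max_r|e|_r^2\le Cm$, and $\|\tilde s_j-\beta_j\|_2=o(1)$ for $j\in A_0$.*

Proof: For (a), divide the cells into pieces of length of order $1/(N\log n)$ and apply Chernoff's bound. Now condition on index values satisfying (a).

If $[s]_r=1$, then $\|s(u)\|^2$ is a bounded polynomial of degree at most $2p$ on $I_r$. By (a) and (A4), $|f|_r^2$ is a sum of independent, uniformly sub-exponential variables, with total mean of order $m$. Apply Bernstein's inequality on a $1/4$-net in dimension $(p+1)(\#S+d_0)$. With probability at least $1-2e^{-x}$, the deviation from the mean is at most

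$$C(\sqrt{my}+y)[s]_r^2,\qquad y=\#S+d_0+x, \tag{5}$$

simultaneously for all $s$ supported on $A_0\cup S$.

Hence a cell is irregular with probability at most $e^{-cm}$, independently across cells. The probability of at least $q$ irregular cells is at most $N^qe^{-cmq}\le e^{-cmq/2}$. Take $q=\lfloor CL\,\#S/m\rfloor+1$ and sum over $S$ to get (b). Taking $x=m+2L\,\#S$ in (5) gives (c).

Statement (d) is equivalent to $|\sum_{j\in S}f_j|^2\le C(1+L\,\#S/m)\sum_{j\in S}|f_j|^2$. If $L\le cm$, every cell is regular for every singleton, and this follows from (c). Otherwise it follows from the Cauchy–Schwarz inequality.

For (e), the sub-Gaussian bound for projections and a union bound give $|P_S\varepsilon|^2\le C(N+M\,\#S)$ for all $S$. Likewise $\max_r|\varepsilon|_r^2\le Cm$. There are splines within $CN^{-p-1}$ of the $\beta_j$ in supremum norm (de Boor, 2001). Their fit $f^*$ satisfies

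$$|Y-\varepsilon-f^*|^2\le CnN^{-2p-2}, \tag{6}$$

which is both $O(N)$ and $o(m)$. Therefore $|\tilde f-f^*|^2+|e-\varepsilon|^2\le CN\le Cm$. The claims follow, because $P_\emptyset e=0$ and every cell is regular for $\emptyset$. ■

**Lemma 5** *There is $c_1>0$ such that the following holds on $\Omega$. Suppose $f$ is supported on $A_0\cup S$, where $\#S\le c_1\min(m,n/L)$, and $|f-\tilde f|^2\le c_1n$. Then all relevant components of $f$ are saturated.*

Proof: The irregular cells have total length at most $Cc_1$. For $j\in A_0$, the integral of $(s_j-\tilde s_j)^2$ over the regular cells is at most $Cc_1$. Since $\tilde s_j$ converges in $L_2$ to the bounded nonzero function $\beta_j$, a small $c_1$ forces $\|s_j\|_2\ge c$. Thus $|f_j|\ge c\sqrt n>T$. ■

Call cell $r$ *$H$-singular for* $S$ if some $s$ supported on $A_0\cup S$ has $[s_S]_r=1$ and $|f|_r\le\sqrt m/H$. Call $S$ *$H$-singular* if, for some $\alpha$, every cell in the support of $B_\alpha$ is $H$-singular for $S$.

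**Lemma 6** *Fix $C_0$. On $\Omega$, let $s$ be a local minimizer, with $S=S(s)$ and $k=\#S\le C_0m\log n/L$. If $k=0$, then $s=\tilde s$. If $k\ge1$, let $G$ be the largest Euclidean norm of a B-spline coefficient vector of $s_S$. Then*

$$G\ge c\Gamma/\log n,\qquad N\sum_{j\in S}\|s_j\|_2^2\le CG^2\log n,$$

*and $S$ is $H$-singular for every $H\le G/\log n$.*

Proof: Let $A$ be the saturated set and $h=f-\tilde f$. Note that $k=o(m)$ and $kM=o(n)$.

*Step 1: most selected components are saturated.* From $\Phi_A(f)\le\Phi_A(\tilde f)$ we get

$$\tfrac12|h|^2\le|P_Se|\,|h|+Ct\sqrt n.$$

So $|h|^2=o(n)$, and Lemma 5 gives $A_0\subset A$. If $k=0$, the normal equations now give $s=\tilde s$.

Suppose $k\ge1$. Put $w_j=t/|h_j|$ for $j\in S\setminus A$, and $w_j=0$ otherwise. Stationarity of $\Phi_A$ gives

$$\langle h,g\rangle+\sum_jw_j\langle h_j,g_j\rangle=\langle e,g\rangle \tag{7}$$

for all $g$ supported on $A_0\cup S$. Taking $g=h$ yields

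$$|h|^2+\sum_jw_j|h_j|^2\le|P_Se|^2\le CkM. \tag{8}$$

For $j\in S\setminus A$, equation (7) gives $|\Pi_j(e-h)|=t$, whereas $|\Pi_je|\le t/2$. By Lemma 4(d) and (8),

$$\#(S\setminus A)\,t^2/4\le CkM\log n.$$

Hence at least $k/2$ redundant components are saturated, and $\sum_{j\in S}|h_j|^2\ge kT^2/2$.

*Step 2: one coefficient vector is large.* By (8), regular cells contribute at most $CkM=o(kT^2)$ to this last sum. An irregular cell must therefore exist, and Lemma 4(b) forces $k\ge cm/L$.

There are at most $C\log n$ irregular cells. By Lemma 4(c) and (4), each contributes at most $CmG^2\log n$. Consequently

$$G^2\ge\frac{ckT^2}{m\log^2n}\ge\frac{c\Gamma^2}{\log^2n}.$$

Splitting the cells in the same way gives

$$N\sum_{j\in S}\|s_j\|_2^2=\sum_r[s_S]_r^2\le CkM/m+CG^2\log n\le CG^2\log n.$$

*Step 3: the fit is moderate on every cell.* Fix a cell $r_0$. Let $W_q=\{r:|r-r_0|\le pq\}$, and define

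$$e_r(g)=|g|_r^2+\sum_jw_j|g_j|_r^2,\qquad E_q=\sum_{r\in W_q}e_r(h).$$

Form $g$ from $h$ by keeping only the B-splines that are nonzero on some cell of $W_q$. Componentwise, $g=h$ on $W_q$ and $g=0$ outside $W_{q+1}$.

On a regular cell, (4) shows that $e_r$ is comparable to $m\sum_j(1+w_j)\sum_{\alpha=r}^{r+p}\gamma_{j\alpha}^2$, where the $\gamma_{j\alpha}$ are the coefficients of its argument. Thus $e_r(g)\le Ce_r(h)$ there. If all cells of $W_{q+1}\setminus W_q$ are regular, then (7) and Lemma 4(e) give

$$E_q\le C(E_{q+1}-E_q)+C\sqrt{m(q+1)E_{q+1}}.$$

Bound the last term by $E_{q+1}/2+Cm(q+1)$ and rearrange. For a constant $\vartheta<1$, we obtain

$$E_q\le\vartheta E_{q+1}+Cm(q+1).$$

This holds for all but $C\log n$ values of $q$. For those values we use $E_q\le E_{q+1}$. By (8), $E_q\le n$ for all $q$. Iterating up to a sufficiently large multiple of $\log n$ gives

$$|h|_{r_0}^2\le E_0\le Cm\log n.$$

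Finally, (4) gives $[s_S]_r\ge cG$ on every cell in the support of the B-spline that attains $G$. Dividing $h$ by $[s_S]_r$ proves the singularity claim. ■

**Lemma 7** *Fix $C_0$. Uniformly over $1\le\#S\le C_0m\log n/L$ and $1\le H\le n^{C_0}$,*

$$P(\Omega\cap\{S\text{ is }H\text{-singular}\})\le\exp\{-m\log H+o(m\log n)\}.$$

Proof: Condition on index values satisfying Lemma 4(a), and put $m_r=nP(U\in I_r)$. Consider the event that cell $r$ is $H$-singular for $S$, is regular for $\emptyset$, and satisfies Lemma 4(c) for $S$. These events are conditionally independent across cells.

On this event, the vector $s$ witnessing singularity has $[s_{A_0}]_r^2\le C\log n$. Take a net of mesh $1/(nH)$ in the set of polynomial vectors with $[s_S]_r=1$ and $[s_{A_0}]_r\le n$. Its size is at most

$$\exp\{C(\#S+d_0)\log n\}=\exp\{o(m\log n)\}.$$

By Lemma 4(c), some net point has $|f|_r\le2\sqrt m/H$.

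Fix a net point. The polynomial $\|s_S(u)\|^2$ has degree at most $2p$ and supremum at least $c$ on $I_r$. By the Remez inequality, the subset of $I_r$ on which it is below $1/\log n$ has length $o(1/N)$. This subset is a union of at most $2p+1$ intervals. Hence $m'=m_r+o(m)$ observations in the cell lie outside it.

Condition also on the relevant covariates. By (A5), the values of $f$ at these $m'$ observations are independent, with densities at most $C\sqrt{\log n}$. A ball of radius $2\sqrt m/H$ in $\mathbb R^{m'}$ has volume at most $(C/H)^{m'}$. Summing over the net bounds the probability for cell $r$ by $\exp\{-m_r\log H+o(m\log n)\}$.

Multiply these bounds over the support of $B_\alpha$, where $\sum_rm_r\ge m$, and sum over $\alpha$. ■

We turn to the construction. Let $B_*$ attain the minimum defining $m$. Let $W$ be its support, and let $m_*$ be the number of $U_i$ in $W$. Choose $k$ disjoint pools in $R$, each of size $D=\lfloor(d-d_0)/k\rfloor$. For a set $A$ with one member in each pool, put $\bar X=k^{-1/2}\sum_{j\in A}X_j$. Call $A$ *aligned* if

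$$1\le H\operatorname{sign}(\varepsilon_i)\bar X_i\le2\qquad\text{whenever }U_i\in W. \tag{9}$$

Let $\mathcal G$ be generated by the index values, the relevant covariates and the errors. By symmetry, $P(A\text{ is aligned}\mid\mathcal G)=\pi^{m_*}$, where $\pi=P(1\le H\bar X\le2)$.

**Lemma 8** *Suppose $2\le k\le n$, $H\to\infty$, and $m\log H\le(1-\delta)kL$ for a fixed $\delta>0$. Then the number of aligned sets is $\{1+o_p(1)\}D^k\pi^{m_*}$. Its logarithm is $kL-m\log H+o_p(kL)$.*

Proof: We use three properties of the density of a normalized sum of $q$ redundant covariates.

- It is bounded uniformly in $q$, by the result quoted in Appendix A.
- It is bounded below near zero uniformly in $q$. This follows from convolution for bounded $q$, and from the local limit theorem for large $q$.
- It is uniformly Lipschitz for $q\ge3$. Indeed, bounded variation and unit variance imply that the characteristic function satisfies $|\psi(z)|\le(1+cz^2)^{-1/2}$. Hence $\int|z|\,|\psi(z/\sqrt q)|^q\,dz\le C$.

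In particular, $\pi\asymp1/H$.

Consider two sets sharing $\nu$ members, where $1\le\nu\le(1-\delta/2)k$. Given the shared covariates, the probability of (9) at one observation is a function of their contribution to $\bar X$. That contribution has variance $\nu/k$. The function is bounded by $C/H$, and it has Lipschitz constant $C/H$ if $k-\nu\ge3$.

The joint probability for the two sets at one observation is therefore at most $\pi^2(1+C\nu/k)$. When $k-\nu\le2$, this follows from boundedness alone, since then $k\le4/\delta$. For larger overlaps we bound the joint probability by $\pi$. Disjoint sets are conditionally independent.

The proportion of pairs with overlap $\nu$ is at most $(k/D)^\nu$. Given $\mathcal G$, the variance of the count divided by its squared mean is thus at most

$$\sum_{\nu\ge1}\Big(\frac{ke^{Cm_*/k}}{D}\Big)^\nu+k\Big(\frac kD\Big)^{(1-\delta/2)k}\pi^{-m_*}.$$

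Here $\log(D/k)\sim L$, $m_*/m\to1$ in probability, and $m/k\le L/\log H=o(L)$. Both terms tend to zero in probability. Chebyshev's inequality completes the proof. ■

Fix $A$, and define a law $P_A^*$ as follows. Generate the variables in $\mathcal G$ as before, and then generate the redundant covariates conditionally on (9). Under $P_A^*$ the observations remain independent and identically distributed. The redundant covariates outside $A$ keep their law and remain independent of everything else.

**Lemma 9** *Fix $C_0$. Suppose $2\le k\le\max(2,C_0m\log n/L)$, $H\to\infty$ and $H^2\ge kN\tau^2\log n$. With $P_A^*$-probability tending to one, the least squares spline fit $\hat s$ on $A_0\cup A$ is a strict local minimizer of $F$, and*

$$\min_{j\in A}\|\hat s_j\|_2^2\ge cH^2/(kN). \tag{10}$$

Proof: All probabilities in this proof refer to $P_A^*$. Note that $k=o(m)$.

*Step 1: the design is well conditioned after one direction is rescaled.* Let $\mathbf X^\perp$ be the projection of $\mathbf X_A$ onto the orthogonal complement of $(1,\dots,1)$. Let $\bar s$ be the average of the $s_j$ over $j\in A$, and let $s^\perp=(s_j-\bar s)_{j\in A}$.

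Write $\sqrt k\,\bar s=\theta HB_*+q$, where $q$ is a combination of the other B-splines. Put $V=HB_*(U)\bar X$. Every fit on $A_0\cup A$ then has the form

$$f=\sum_{j\in A_0}s_j(U)X_j+\theta V+q(U)\bar X+s^\perp(U)^T\mathbf X^\perp. \tag{11}$$

Suppose $U\in W$. Any $\lceil k/2\rceil$ coordinates of $\mathbf X_A$ have joint density at most $C$ times their original density. This is because the remaining coordinates meet the constraint with probability at most $C/H$, while $\pi\asymp1/H$. Splitting the coordinates into two halves shows that $\mathbf X_A$ is uniformly sub-Gaussian. Each coordinate also has bounded density, so its second moment is at least $c$.

By exchangeability, $\mathbf X^\perp$ has mean zero given $(\bar X,\varepsilon)$. Its covariance on its range is a multiple of the identity, with multiplier

$$(kEX_j^2-E\bar X^2)/(k-1)\asymp1.$$

The variable $H\bar X$ is symmetric, with absolute value in $[1,2]$. Hence $(\mathbf X_{A_0},H\bar X,\mathbf X^\perp)$ satisfies (A4) on $W$, when $\mathbf X^\perp$ is written in an orthonormal basis of its range.

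Apply (5) to this vector on the cells in $W$, and to the original covariates on the other cells. By the minimality of $B_*$, every other B-spline has a cell outside $W$ in its support. So, by (4), the cells outside $W$ control all coefficients of $q$. The cells inside $W$ control $\theta B_*+q/H$, and hence $\theta$. With probability tending to one, all fits (11) therefore satisfy

$$|f|^2\asymp n\big(\|s_{A_0}\|_2^2+\|q\|_2^2+\|s^\perp\|_2^2\big)+m\theta^2. \tag{12}$$

Applying (5) to single covariates also gives $|f_j|^2\ge cn\|s_j\|_2^2$ for all $j\in A_0\cup A$.

The errors outside $W$ are independent of the covariates, given the index values. The errors inside $W$ have squared norm $O_p(m)$. Together with (6), this gives

$$|\hat f-f^*|^2=O_p(m+kN)=o_p(n). \tag{13}$$

By (12), the relevant components of $\hat s$ are consistent in $L_2$, and so they are saturated.

*Step 2: the coefficient of $V$ stays away from zero.* By (9), $V\varepsilon\asymp B_*(U)|\varepsilon|$ and $V^2\asymp B_*^2(U)$. Thus $\theta_0=E(V\varepsilon)/E(V^2)\asymp1$. Put $\varepsilon'=\varepsilon-\theta_0V$.

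Let $V_\perp$ be the residual of $V$ after projection onto the fits (11) with $\theta=0$. By (12), $|V_\perp|^2\asymp m$. By (6),

$$\hat\theta-\theta_0=\langle V_\perp,\varepsilon'\rangle/|V_\perp|^2+o_p(1).$$

Observations outside $W$ contribute $O_p(\sqrt m)$ to this inner product, by independence.

On $W$, (12) shows that the $q\bar X$ term of $V_\perp$ has norm $O_p(\sqrt m/H)$. It therefore contributes $O_p(m/H)$. The rest of $V_\perp$ on $W$ is a combination of $O(k)$ functions, with a coefficient vector of bounded Euclidean norm. These functions are $V$ and the products of B-splines with coordinates of $\mathbf X_{A_0}$ or $\mathbf X^\perp$. The product of each with $\varepsilon'1\{U\in W\}$ has mean zero and second moment $O(1/N)$. Together they contribute $O_p(\sqrt{km})$.

All three contributions are $o_p(m)$, so $\hat\theta=\theta_0+o_p(1)$. By (4), the average $\bar s$ of the fitted redundant functions satisfies

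$$\|\bar s\|_2^2\ge cH^2/(kN). \tag{14}$$

*Step 3: every redundant component is close to the average.* Fix distinct $j,j'\in A$. Let $\mathbf D$ be the matrix with entries $B_\alpha(U_i)(X_{ij}-X_{ij'})$. Let $P'$ project onto the model in which $X_j$ and $X_{j'}$ are replaced by their sum, and put $w=(I-P')Y$. The coefficient vector of $(\hat s_j-\hat s_{j'})/2$ is

$$\{\mathbf D^T(I-P')\mathbf D\}^{-1}\mathbf D^Tw.$$

By (12), the matrix being inverted is at least $cmI$.

Exchanging $X_{ij}$ and $X_{ij'}$ in any set of rows preserves $P_A^*$ and $w$, and changes the signs of those rows of $\mathbf D$. Given the data up to these exchanges, $\mathbf D^Tw$ is thus a sum of fixed vectors with independent symmetric signs.

With probability tending to one, $|w|^2\le Cn$ for all pairs, and $\max_{i\le n,\,j\in A}X_{ij}^2\le C\log n$. The squared norms of the fixed vectors then sum to at most $Cn\log n$. Hoeffding's inequality in Euclidean space gives $\|\mathbf D^Tw\|^2\le Cn\log^2n$, with conditional probability at least $1-n^{-3}$. A union bound over pairs yields

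$$\max_{j,j'\in A}\|\hat s_j-\hat s_{j'}\|_2^2\le C\log^2n/m=o(\tau^2).$$

Combined with (14), this proves (10). It also shows that all components in $A$ are saturated.

*Step 4: no other component enters.* Write $Y-\hat f=\varepsilon+z$. By (6) and (13), $|z|^2=O_p(m+kN)$. If $L>cm$, this is already $O_p(L+N\log n)$.

If $L\le cm$, every cell is regular for each singleton in $R\setminus A$. These covariates are independent of $z$ and of the index values. A sub-Gaussian union bound gives, for all $j\in R\setminus A$,

$$|\Pi_jz|^2\le\frac Cm\sum_\alpha\Big\{\sum_iB_\alpha(U_i)X_{ij}z_i\Big\}^2\le\frac{CL}m|z|^2=O_p(L+N\log n).$$

The bound on $\Pi_j\varepsilon$ in Lemma 4(e) also applies to these $j$, because the laws involved are unchanged. In both cases, therefore,

$$\max_{j\in R\setminus A}|\Pi_j(Y-\hat f)|=o_p(t).$$

Near $\hat s$, the criterion $nF$ equals $\Phi_{A_0\cup A}$. With probability tending to one, every perturbation $h$ satisfies

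$$\Phi_{A_0\cup A}(\hat f+h)-\Phi_{A_0\cup A}(\hat f)\ge\tfrac12|h|^2+\tfrac t2\sum_{j\in R\setminus A}|h_j|.$$

Each redundant group has full column rank almost surely once every cell contains more than $p$ observations. Together with (12), this shows that the right side is positive for every nonzero spline perturbation. Thus $\hat s$ is the unique minimizer of $\Phi_{A_0\cup A}$ and a strict local minimizer of $F$. ■

## Appendix D. Proof of Theorem 1

Work on $\Omega$, and suppose $F(s)\le F(\tilde s)$. Let $h=f-\tilde f$, let $A$ be the set of saturated redundant components, and put $k=\#A$.

Start from $A'=A$. Add an index $j\in R$ to $A'$ whenever $|\Pi_j(I-P_{A'})e|>t/2$. Each addition raises $|P_{A'}e|^2$ by at least $t^2/4$. After $k+1$ additions, Lemma 4(e) would give $(k+1)t^2/4\le C(2k+1)M$, which is impossible. The process therefore stops with $\#A'\le2k$. Splitting $e$ into $P_{A'}e$ and $(I-P_{A'})e$, we obtain

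$$\langle e,h\rangle\le\tfrac14|h|^2+CkM+\tfrac t2\sum_{j\in R\setminus A}|h_j|.$$

Let $\nu\le d_0$ be the number of unsaturated relevant components of $f$. All relevant components of $\tilde f$ are saturated, and $M=o(tT)$. Hence $F(s)\le F(\tilde s)$ implies

$$\tfrac14|h|^2+\tfrac12ktT+\tfrac t2\sum_{j\in R\setminus A}|h_j|\le\nu tT. \tag{15}$$

It follows that $k\le2d_0$, $|h|=o(\sqrt n)$ and $\sum_{j\in R\setminus A}|h_j|=o(\sqrt n)$. Delete the components in $R\setminus A$ from $f$ and apply Lemma 5. This gives $\nu=0$, and (15) then forces $s=\tilde s$. So $\tilde s$ is the unique global minimizer.

By Lemma 6, any other local minimizer with $\#S(s)\le(1-\eta)k_n$ has a nonempty set $S(s)$ that is $H$-singular for $H=\Gamma/\log^3n$. Since $\log\Gamma\asymp\log n$, Lemma 7 bounds the probability of this for a given set by

$$\exp\{-m\log\Gamma+o(m\log n)\}=d^{-k_n\{1+o(1)\}}. \tag{16}$$

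There are at most $2d^{(1-\eta)k_n}$ such sets, and $k_nL\to\infty$. The union bound therefore tends to zero. ■

## Appendix E. Proof of Theorem 2

Suppose that $k$ and $H$ satisfy the conditions of Lemmas 8 and 9. Let $Z^{\rm bad}$ count the aligned sets for which the conclusion of Lemma 9 fails. By symmetry among the sets and the definition of $P_A^*$,

$$E\Big(\frac{Z^{\rm bad}}{D^k\pi^{m_*}}\Big)=P_A^*(\text{the conclusion of Lemma 9 fails})\to0.$$

By Lemma 8 and Markov's inequality, at least

$$\exp\{kL-m\log H+o_p(kL)\} \tag{17}$$

sets of size $k$ support strict local minimizers satisfying (10). By Theorem 1, none of these is global.

Now take $k$ as in Theorem 2, and $H^2=kN\tau^2\log n$. Since $kL/m\ge\log\Gamma\ge c\log n$, we have $H\to\infty$ and

$$m\log H=k_nL+\frac m2\log\frac{kL\log n}{m}+O(m)=k_nL+o(kL).$$

Because $k\ge(1+\eta)k_n$, both lemmas apply, and (17) tends to infinity in probability. ■

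## Appendix F. Proof of Theorem 3

Taking $H^2=kN\tau^2\log n$ in (17) gives $\log Z_k\ge(k-k_n)L-o_p(k_nL)$. Lemma 6 and (16) give $E(Z_k1_\Omega)\le d^{\,k-k_n+o(k_n)}$. Markov's inequality supplies the matching upper bound.

For the error, fix a small $\delta>0$ and take $H=\exp\{(1-\delta)kL/m\}$. Then $H\ge\Gamma^{(1-\delta)(1+\eta)}$, whereas $kN\tau^2\log n\le C\Gamma^2\log^2n$. Lemmas 8 and 9 therefore apply. By (10) and (17), with probability tending to one,

$$N\mathcal E_k\ge c\exp\{2(1-\delta)kL/m\}.$$

Next take $H=n^\delta\exp(kL/m)$. By Lemma 7 and a union bound, with probability tending to one no nonempty set of size at most $k$ is $H$-singular. Lemma 6 then gives $G\le H\log n$ for every local minimizer with $1\le\#S(s)\le k$. Hence

$$N\mathcal E_k\le Cn^{2\delta}\exp(2kL/m)\log^3n.$$

Since $kL/m=O(\log n)$ and $\delta$ is arbitrary, the second assertion follows. ■
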